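\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\nnz}{nnz}

\title{Optimal AMG Convergence and the Worst-Case Radius\\
of Well-Conditioned Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimal algebraic multigrid (AMG) theory predicts a two-grid convergence rate from the eigenvalues of the matrix and its relaxation. The transfer operators that attain this rate are dense. In this work, we determine how far interpolation must reach, in the worst case, to approach it. For every real symmetric positive definite (SPD) matrix with condition number $\kappa$ and Richardson relaxation, a well-conditioned interpolation of radius $O(\log\kappa)$ comes within any fixed tolerance of the optimal rate and coarse-grid size. The constants depend only on the tolerance and the rate, and general real matrices are covered through the normal equations. Our main result is a converse. We give $n\times n$ SPD, symmetric indefinite and nonsymmetric matrices, with a bounded number of nonzeros per row, for which the optimal operators reach the rate $1/2$ with at most $\theta n$ coarse variables, for any fixed small $\theta$. Yet a uniformly convergent method with bounded relaxation, well-conditioned interpolation and as many as $(1-\theta)n$ coarse variables needs radius at least $c\min\{\log\kappa,\sqrt{\log n}\}$. The interpolation may have any form and the restriction is arbitrary. Convergence is measured by residual norms or, in the SPD Galerkin case, by the spectral radius. For interpolation in classical form with bounded rows, of any radius, at least $c\,n\min\{\kappa,n\}-n$ weights are needed.
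\end{abstract}

\section{Introduction}\label{sec:intro}
Algebraic multigrid (AMG) \cite{RS,VMB,XZ} solves a linear system
\begin{equation}
Ax=b,
\end{equation}
with $A\in\mathbb C^{n\times n}$ sparse and nonsingular, by alternating a simple relaxation with a correction from a coarse space. Its purpose is a convergence rate that is independent of $n$ and of the condition number $\kappa$ of $A$, at a cost per cycle proportional to $n$.

Let $M$ denote the relaxation, $P\in\mathbb C^{n\times n_c}$ the interpolation and $R\in\mathbb C^{n_c\times n}$ the restriction, with $RAP$ nonsingular. The two-grid error transfer operator is
\begin{equation}\label{eq:E}
E_{TG}=(I-\Pi)(I-M^{-1}A),\qquad \Pi=P(RAP)^{-1}RA .
\end{equation}
In classical AMG the unknowns are split into F-points and C-points, and
\begin{equation}\label{eq:classical}
A=\begin{bmatrix}A_{ff}&A_{fc}\\A_{cf}&A_{cc}\end{bmatrix},\qquad
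P=\begin{bmatrix}W\\ I\end{bmatrix}.
\end{equation}
Smoothed aggregation and spectral coarse spaces do not have this form. What these methods share is locality. We say that $P$ has \emph{radius} $r$, an integer $r\ge1$, if each column is supported within distance $r$ of some unknown, called its center, in the undirected graph of $A$. We write $\cond(P)$ for the ratio of the extreme singular values of $P$.

When locality is not imposed, much is known about the best transfer operators. For Hermitian positive definite (HPD) problems, optimal interpolation spans the lowest eigenvectors of the pencil formed by $A$ and the symmetrized relaxation \cite{BCKFH,XZ}. Ali, Brannick, Kahl, Krzysik, Schroder and Southworth \cite{Ali} extended the resulting convergence identity to nonsymmetric and indefinite problems. Optimality in suitable norms was then proved in \cite{Krz,NR}; see also \cite{Xu}. In \cite{Ali} the optimal rate is proposed as a target against which practical solvers can be judged. This raises a question that none of these works addresses. If a local method misses the target, does a better local method exist?

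Positive results are known for special classes. Examples are graph and connection Laplacians \cite{KLPSS}, and elliptic problems, where coarse basis functions can be cut off after logarithmically many layers \cite{MP}. Ideal interpolation decays exponentially whenever $A_{ff}$ is well conditioned \cite{BZ}. We know of no earlier theorem that excludes all well-conditioned interpolations of bounded radius, at a fixed coarsening ratio, for a sparse matrix with a good optimal rate.

In this paper we show that the worst-case answer is governed by $\log\kappa$. For Richardson relaxation on a real SPD matrix, or on the normal equations, radius $O(\log\kappa)$ brings the rate within any fixed tolerance of the target (Theorem~\ref{th:upper}). Conversely, there are sparse matrices on which a smaller order of radius does not give uniform convergence at all, even if the coarse grid keeps 99\% of the unknowns (Theorem~\ref{th:main} and Corollary~\ref{cor:main}). The converse assumes that $\|M^{-1}\|$ and $\cond(P)$ are bounded and that $\log n\ge(\log\kappa)^2$. For the classical form with bounded rows we also bound the number of weights from below, with no assumption on the radius.

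The paper is arranged as follows. Section~\ref{sec:relax} bounds the standard relaxations. Section~\ref{sec:review} reviews two-grid theory and reduces convergence to the approximation of a subspace. Section~\ref{sec:kernel} contains the key linear algebra: the kernel of a sparse random matrix cannot be approximated accurately by a well-conditioned local basis. Section~\ref{sec:main} gives the convergence theorems. Section~\ref{sec:examples} treats two examples on grids, and Section~\ref{sec:conc} concludes.

\section{Relaxations and their norms}\label{sec:relax}
All norms are Euclidean or spectral. Our lower bounds use one property of the relaxation, namely
\begin{equation}\label{eq:mu}
\|M^{-1}\|\le\mu .
\end{equation}
For Jacobi, one can take $\mu=1/\min_i|A_{ii}|$. For Gauss--Seidel on an HPD matrix we have $M+M^*\succeq\operatorname{diag}(A)$, so one can take $\mu=2/\min_iA_{ii}$ in every ordering. For Kaczmarz, $M^{-1}=A^*N^{-1}$, where $N$ is the lower triangular part of $AA^*$ \cite[Section 2]{Ali}. The same argument gives $\mu=2\|A\|/\min_i(AA^*)_{ii}$.

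Two successive relaxations combine to $M_1^{-1}+M_2^{-1}-M_2^{-1}AM_1^{-1}$. Hence symmetrization and any fixed number of sweeps keep $\mu$ bounded when $\|A\|$ is bounded.

\section{Algebraic two-grid theory review}\label{sec:review}
Suppose that $M^{-1}A$ is diagonalizable, with eigenvalues ordered so that $|1-\lambda_1|\ge\dots\ge|1-\lambda_n|$. Let $P_\sharp$ and $R_\sharp^*$ span the first $n_c$ right and left eigenvectors of the pencil $(A,M)$. The identity of \cite{Ali} is
\begin{equation}\label{eq:opt}
\rho\bigl(E_{TG}(P_\sharp,R_\sharp)\bigr)=|1-\lambda_{n_c+1}|.
\end{equation}
Following that paper, we call these the optimal operators and the optimal rate.

Now let $A$ be HPD, $M$ Hermitian and $R=P^*$. We call this the \emph{HPD Galerkin case}. The nonzero eigenvalues of $E_{TG}$ are those of the $A$-self-adjoint operator $E_{TG}(I-\Pi)$, and $\ker\Pi=A^{-1}\range(P)^\perp$. Taking Rayleigh quotients gives a form of the two-grid identity of \cite{FVZ}:
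\begin{equation}\label{eq:rayleigh}
\rho(E_{TG})=\max_{0\ne z\perp\range(P)}
\left|1-\frac{z^*M^{-1}z}{z^*A^{-1}z}\right| .
\end{equation}

In other cases the spectral radius need not describe any finite number of cycles. We then use
\begin{equation}
\mathcal N(E_{TG})=\sup_{e\ne0}\ \sum_{j\ge0}\frac{\|AE_{TG}^je\|}{\|Ae\|}.
\end{equation}
A residual estimate $\|AE_{TG}^je\|\le B\varrho^j\|Ae\|$ with $\varrho<1$ implies $\mathcal N\le B/(1-\varrho)$. So $\mathcal N$ is bounded for any method whose residuals converge uniformly.

For a subspace $V$, put
\[
\omega(P)=\max\{\dist(v,\range(P)):v\in V,\ \|v\|=1\}.
\]
The next lemma expresses the familiar rule that the coarse space must approximate the near kernel.

\begin{lemma}\label{lem:reduce}
Suppose that $\|Av\|\le\varepsilon\|v\|$ on $V$, that \eqref{eq:mu} holds, and that $\omega=\omega(P)>0$. Then
\[
\mathcal N(E_{TG})\ge\frac{\omega}{\mu\varepsilon}
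\]
for every $R$. In the HPD Galerkin case, also $1-\rho(E_{TG})\le\mu\varepsilon/\omega^2$.
\end{lemma}

\begin{proof}
Choose unit vectors $v\in V$ and $z\perp\range(P)$ with $z^*v=\omega$. The errors $e_j=E_{TG}^jv$ satisfy
\begin{equation}\label{eq:steps}
e_{j+1}=e_j-B_jAe_j-Py_j,\qquad\|B_j\|\le\mu,
\end{equation}
with $B_j=M^{-1}$ and some vectors $y_j$. If $\mathcal N$ is finite, then $e_j\to0$. Therefore
\[
\omega=z^*e_0=\sum_jz^*B_jAe_j\le\mu\sum_j\|Ae_j\|\le\mu\varepsilon\,\mathcal N .
\]
In the HPD Galerkin case, $\omega^2\le(v^*Av)(z^*A^{-1}z)\le\varepsilon\,z^*A^{-1}z$, and \eqref{eq:rayleigh} applies.
\end{proof}

\begin{remark}\label{rem:cycles}
The bound on $\sum_j\|Ae_j\|/\|Ae_0\|$ holds for every convergent iteration of the form \eqref{eq:steps} started at $v$. It therefore allows post-relaxation and inexact, recursive or nonlinear coarse solves, with the residuals summed over the relaxation steps.
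\end{remark}

\section{Approximating the kernel of a sparse random matrix}\label{sec:kernel}
Fix $0<\theta<1/2$ and an integer $d\ge(30/\theta)^2$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and $\theta$. Throughout, $n$ is a sufficiently large multiple of $d+2$. Put
\[
\delta=\frac2{d+2},\qquad m=(1-\delta)n,\qquad
k_0=\Bigl\lceil\frac{2n}{\sqrt d}\Bigr\rceil,\qquad
L=\Bigl\lfloor\frac{\log n}{10\log(d+2)}\Bigr\rfloor .
\]
Then $\delta\le\theta/12$ and $k_0\le\theta n/12$.

Let $H\in\{0,1\}^{m\times n}$ have $d$ ones in each column and $d+2$ in each row. Its bipartite graph $G$ has \emph{variables} $i$ (the columns) and \emph{checks} $a$ (the rows). We write $\partial$ for neighborhoods in $G$. A node is \emph{good} if its ball of radius $L$ in $G$ induces a tree, and \emph{bad} otherwise. Every such ball has at most $Cn^{1/10}$ nodes.

\begin{lemma}\label{lem:graph}
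There is $\gamma=\gamma(d)>0$ such that a uniformly random $H$ has the following properties with probability tending to one.
\begin{enumerate}
\item[(G1)] $H$ has rank $m$, and its singular values lie in $[1/(2\sqrt d),\,d+2]$.
\item[(G2)] There is an edge between any set of $k_0$ variables and any set of $k_0$ checks.
\item[(G3)] Every set $T$ of at most $\gamma n$ checks satisfies $(d+2)|T|-|\partial T|\le\xi|T|$, where $\xi=1+1/(2d)$.
\item[(G4)] At most $\sqrt n$ nodes are bad.
\end{enumerate}
\end{lemma}

\begin{proof}
By \cite[Theorem 4]{BDH}, with probability tending to one, $H$ has rank $m$ and all singular values other than the largest lie within $o(1)$ of
\[
[\sqrt{d+1}-\sqrt{d-1},\ \sqrt{d+1}+\sqrt{d-1}].
\]
The largest is $\sqrt{d(d+2)}$ and has constant singular vectors. This gives (G1). It also shows that the number of edges in (G2) is at least $(d+2)k_0^2/n-(2\sqrt d+o(1))k_0>0$.

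For the other two properties we may use the configuration model, which is simple with probability bounded away from zero. Expose the half-edges of a set $T$ of $k\le\gamma n$ checks in turn. Each lands on a variable met before with conditional probability at most $Ck/n$, and the left side of (G3) counts these landings. So (G3) fails with probability at most
\[
\sum_{1\le k\le\gamma n}\binom mk2^{(d+2)k}(Ck/n)^{\xi k}
\le\sum_{1\le k\le\gamma n}\bigl(C'(k/n)^{1/(2d)}\bigr)^k=o(1)
\]
if $\gamma$ is small. Finally, a bad node lies within distance $L$ of a cycle of length at most $2L$. The expected number of such cycles is at most $C(d+2)^{2L}\le Cn^{1/5}$. Markov's inequality gives (G4).
\end{proof}

From now on, $H$ is any matrix with these properties and
\[
V=\ker H\subset\mathbb C^n,\qquad\dim V=\delta n .
\]
In this section, distances between variables and the radius of $P$ refer to the graph of $H^*H$. These distances are half of those in $G$.

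\subsection{Local interpolation of arbitrary form}
We begin with a fact about Gram determinants. Let $y_1,\dots,y_{n_c}$ be linearly independent vectors. For an index set $U$, let $\langle U\rangle$ be the span of the $y_k$ with $k\in U$. Let $h(U)$ be the logarithm of their Gram determinant, with $h(\emptyset)=0$.

\begin{lemma}\label{lem:gram}
Let $p\ge2$, and suppose that any two of the sets $U_1,\dots,U_p$ intersect exactly in $U_0$. Let $U$ be their union, and put
\[
\Delta=\sum_{l=1}^ph(U_l)-(p-1)h(U_0)-h(U).
\]
Then $\Delta\ge0$, and the following hold.
\begin{enumerate}
\item[(i)] If $\dist(x_l,\langle U_l\rangle)\le\zeta$ for $1\le l\le p$ and $\|\sum_lx_l\|\le p\zeta$, then
\[
\dist(x_l,\langle U_0\rangle)\le3p\,\zeta e^{\Delta/2}\qquad(1\le l\le p).
\]
\item[(ii)] If $x\notin\langle U\rangle$ and $b_l=\log\bigl(\dist(x,\langle U_0\rangle)^2/\dist(x,\langle U_l\rangle)^2\bigr)$, then
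\[
\sum_{l=1}^pb_l-\max_lb_l\le\Delta+p\log4 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mathcal L_l=\langle U_l\rangle\ominus\langle U_0\rangle$. For $U'\supset U_0$, the difference $h(U')-h(U_0)$ is the log Gram determinant of the vectors indexed by $U'\setminus U_0$, projected onto $\langle U_0\rangle^\perp$. Orthonormalizing within each $U_l\setminus U_0$ shows that $e^{-\Delta}$ is the Gram determinant of any union of orthonormal bases of the $\mathcal L_l$. Removing a unit vector cannot decrease a Gram determinant. Hence $\Delta\ge0$, and
\begin{equation}\label{eq:gram}
\det\operatorname{Gram}(u_l)\ge e^{-\Delta}
\end{equation}
for any family of unit vectors $u_l$ taken from distinct $\mathcal L_l$.

(i) Let $\bar x_l$ and $w_l$ be the projections of $x_l$ onto $\langle U_0\rangle^\perp$ and $\mathcal L_l$. Then $\|\bar x_l-w_l\|\le\zeta$, so $\|\sum_lw_l\|\le2p\zeta$. If $w_l\ne0$, then $w_l/\|w_l\|$ lies within $2p\zeta/\|w_l\|$ of the span of the other $w_{l'}$. By \eqref{eq:gram} that distance is at least $e^{-\Delta/2}$. Thus $\|\bar x_l\|\le\zeta+2p\zeta e^{\Delta/2}$.

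(ii) Let $b_1$ be the largest $b_l$, and let $\bar x$ be the projection of $x$ onto $\langle U_0\rangle^\perp$. For each $l$ with $b_l>0$, let $u_l$ be the normalized projection of $\bar x$ onto $\mathcal L_l$. Then $\sin\angle(\bar x,u_l)=e^{-b_l/2}$. The sine of the angle is a metric on lines, so $\sin\angle(u_l,u_1)\le2e^{-b_l/2}$. The determinant in \eqref{eq:gram} is at most $\prod_{l\ne1}\sin^2\angle(u_l,u_1)$. Take logarithms.
\end{proof}

\begin{theorem}\label{th:local}
Let $P$ have $n_c\le(1-\theta)n$ columns, radius $r$ and $\cond(P)\le\Gamma$. If
\begin{equation}\label{eq:range}
\Gamma r\,(r+\log\Gamma)\le c\log n,
\end{equation}
then $\omega(P)\ge e^{-C(r+\log\Gamma)}$.
\end{theorem}

The proof records the distance at which the nearby coarse variables first determine each entry of a kernel vector. These distances arrange the checks in triangular form, apart from exceptions that are paid for by the quantities $\Delta$. The sum of all $\Delta$ telescopes, and it pays for only about $n_c$ exceptions. Property (G2) requires almost $m$ of them.

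The telescoping functional is a Gaussian Bethe entropy. Its monotonicity and approximate nonnegativity are versions of ideas behind Bowen's $f$-invariant \cite{Bow} and the entropy inequalities of \cite{BS}. We prove what we need directly.

\begin{proof}
Put $\Lambda=C_1(r+\log\Gamma)$ and $\sigma=e^{-\Lambda/2}$, and suppose that $\omega(P)\le\sigma$. We reach a contradiction when $C_1$ is large. The constants $C$ below do not depend on $C_1$, and the constant in \eqref{eq:range} is chosen after $C_1$. Scale $P$ so that $\|P\|=1$.

\emph{Step 1: local models of the fine and coarse variables.}
Chebyshev polynomials provide a real polynomial $p$ of degree at most $C\Lambda$ with $p(0)=1$ and $|p|\le\sigma$ on the nonzero spectrum of $H^*H$. They also provide $q$ of degree at most $C\Gamma\Lambda$ with $|1-tq(t)|\le\sigma$ on $[\Gamma^{-2},1]$. Define
\[
X=p(H^*H),\qquad Y=q(P^*P)P^*X .
\]
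Then $\|X\|\le1$, and $X$ is within $\sigma$ of the orthogonal projector onto $V$. Also, $Pq(P^*P)P^*$ is within $\sigma$ of the orthogonal projector onto $\range(P)$. Since $\omega(P)\le\sigma$, we obtain
\[
\|X-PY\|\le3\sigma,\qquad\|HX\|\le(d+2)\sigma,\qquad\|Y\|\le2\Gamma .
\]
Let $\ell=\lceil C\Gamma r\Lambda\rceil$, with $C$ so large that $\ell\ge r+\Lambda+\deg p+2r\deg q$. Then $Y_{ku}=0$ unless the center of column $k$ of $P$ is within distance $\ell$ of $u$. By \eqref{eq:range} we may assume that $2(\ell+r+2)\le L$.

Introduce the vectors in $\mathbb C^{n+n_c}$
\[
x_i=(\text{row $i$ of }X,\ 0),\qquad
y_k=(\sigma^{-1}\,\text{row $k$ of }Y,\ \text{row $k$ of }I_{n_c}).
\]
The Gram matrix of the $y_k$ is $I+\sigma^{-2}YY^*$. By Hadamard's inequality,
\begin{equation}\label{eq:had}
0\le h(U)\le|U|\Lambda',\qquad
\Lambda'=\log(1+4\Gamma^2/\sigma^2)\le\Lambda+\log(5\Gamma^2).
\end{equation}
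Let $U_t(i)$ index the columns of $P$ centered within distance $t$ of $i$. Put $U_t(a)=\bigcup_{i\in\partial a}U_t(i)$ and $U_{-1}(a)=\emptyset$. Row $i$ of $P$ is supported in $U_r(i)$. Comparing $x_i$ with $\sigma\sum_kP_{ik}y_k$, and using the bound on $HX$, gives
\begin{equation}\label{eq:near}
\dist(x_i,\langle U_r(i)\rangle)\le4\sigma,\qquad
\Bigl\|\sum_{i\in\partial a}x_i\Bigr\|\le(d+2)\sigma .
\end{equation}
The number $\|x_i\|^2=(X^2)_{ii}\le1$ depends only on the ball of radius $L$ about $i$ in $G$, so it is the same for all good $i$. Since $\operatorname{tr}X^2\ge\delta n$, property (G4) gives
\begin{equation}\label{eq:size}
\|x_i\|^2\ge\delta/2\qquad\text{for good }i.
\end{equation}
Such an $x_i$ is not in the span of the $y_k$, because its last $n_c$ coordinates vanish.

\emph{Step 2: the total of the $\Delta$.}
Define
\begin{align*}
\Delta_t(a)&=\sum_{i\in\partial a}h(U_t(i))-(d+1)h(U_{t-1}(a))-h(U_t(a)),&&0\le t\le r,\\
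\Delta_t(i)&=\sum_{a\in\partial i}h(U_t(a))-(d-1)h(U_t(i))-h(U_{t+1}(i)),&&0\le t<r .
\end{align*}
At a good check $a$, the tree structure shows that any two of the sets $U_t(i)$, $i\in\partial a$, intersect exactly in $U_{t-1}(a)$. At a good variable $i$, any two of the sets $U_t(a)$, $a\in\partial i$, intersect exactly in $U_t(i)$, and their union is $U_{t+1}(i)$. So Lemma~\ref{lem:gram} applies at every good node.

Put $\alpha_t=\sum_ih(U_t(i))$ and $\beta_t=\sum_ah(U_t(a))$. Then
\[
\sum_a\Delta_t(a)=d\alpha_t-(d+1)\beta_{t-1}-\beta_t,\qquad
\sum_i\Delta_t(i)=(d+2)\beta_t-(d-1)\alpha_t-\alpha_{t+1}.
\]
The sum over all nodes and all $t$ therefore equals
\begin{equation}\label{eq:tele}
\alpha_0-\bigl(\beta_r-(d-1)\alpha_r\bigr).
\end{equation}
By \eqref{eq:had}, $\alpha_0\le n_c\Lambda'$.

We claim that $\beta_r-(d-1)\alpha_r\ge-Cn^{3/5}\Lambda'$. Build the Gram matrix from $I$ by adding the terms $gg^*$ one at a time, where $g$ is column $u$ of $Y/\sigma$. If the current matrix is $\Sigma\succeq I$, this addition increases $h(U)$ by
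\[
\phi(U)=\log(1+g_U^*\Sigma_{UU}^{-1}g_U).
\]
The quadratic form here is the maximum of $2\operatorname{Re}g^*w-w^*\Sigma w$ over $w$ supported in $U$. So $\phi$ is nondecreasing in $U$. It lies in $[0,\Lambda']$, and $\phi(U_r(i))=0$ unless $i$ is within distance $\ell+r$ of $u$.

If $u$ is good, root its ball at $u$. Each variable $i$ with $\phi(U_r(i))>0$ has at least $d-1$ child checks $a$, and each of them satisfies $U_r(a)\supset U_r(i)$. Different variables have different children. Hence
\[
\sum_a\phi(U_r(a))\ge(d-1)\sum_i\phi(U_r(i)).
\]
If $u$ is bad, the right side is at most $Cn^{1/10}\Lambda'$. The claim follows from (G4).

Each set $U$ used above indexes independent columns of $P$ supported in one ball of radius $L$ in $G$, so $|U|\le Cn^{1/10}$. By \eqref{eq:had}, the bad nodes contribute at most $Crn^{3/5}\Lambda'$ in absolute value to \eqref{eq:tele}. Since $r$ and $\Lambda'$ are at most $C\log n$, we conclude that
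\begin{equation}\label{eq:budget}
\sum_{a\text{ good}}\sum_t\Delta_t(a)+\sum_{i\text{ good}}\sum_t\Delta_t(i)\le n_c\Lambda'+n .
\end{equation}

\emph{Step 3: counting exceptions.}
For good $i$ and $a\in\partial i$, put
\[
f_t(i)=-\log\dist(x_i,\langle U_t(i)\rangle)^2,\qquad
f_t(i,a)=-\log\dist(x_i,\langle U_t(a)\rangle)^2 .
\]
Call a check \emph{regular} if it and all its variables are good. At most $d\sqrt n$ checks are not regular. For a level $s$ in the interval
\[
\mathcal I=(\log(2/\delta),\ \Lambda-\log16],
\]
define, for good $i$ and regular $a$,
\[
t_s(i)=\min\{t\ge0:f_t(i)\ge s\},\qquad t_s(a)=\max_{i\in\partial a}t_s(i).
\]
Both are at most $r$, by \eqref{eq:near}.

Let $a$ be regular and $t=t_s(a)$. We say that $a$ is \emph{late} at level $s$ if $f_{t-1}(i,a)<s$ for some $i\in\partial a$. Otherwise we say that $a$ \emph{points to} each $i\in\partial a$ with $t_s(i)=t$. By \eqref{eq:size}, a check with $t=0$ is late. Let $k_s(i)$ be the number of checks that point to $i$, and put
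\[
\Phi(s)=\#\{\text{late checks}\}+\sum_i(k_s(i)-1)_+ .
\]

Fix a regular $a$ and a value of $t$, and let $s^*=\min\{\Lambda,\min_{i\in\partial a}f_t(i)\}$. By \eqref{eq:near}, Lemma~\ref{lem:gram}(i) applies with $\zeta=e^{-s^*/2}$. It gives $f_{t-1}(i,a)\ge s^*-\Delta_t(a)-C$ for all $i\in\partial a$. So the levels at which $t_s(a)=t$ and $a$ is late lie in $(s^*-\Delta_t(a)-C,\ s^*]$, an interval of length $\Delta_t(a)+C$.

Now fix a good $i$ and $0\le t<r$. If $t_s(i)=t+1$ and $a$ points to $i$, then $f_t(i)<s\le f_t(i,a)$. With $b_a=f_t(i,a)-f_t(i)$, Lemma~\ref{lem:gram}(ii) gives
\[
\int_{\{s\in\mathcal I:\,t_s(i)=t+1\}}(k_s(i)-1)_+\,ds
\le\sum_{a\in\partial i}b_a-\max_{a\in\partial i}b_a\le\Delta_t(i)+C .
\]
Summing these two estimates and using \eqref{eq:budget}, we find
\begin{equation}\label{eq:Phi}
\int_{\mathcal I}\Phi(s)\,ds\le n_c\Lambda'+Crn .
\end{equation}

\emph{Step 4: triangular form.}
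Fix $s\in\mathcal I$. Discard the checks that are late or not regular. For each $i$, discard all but one of the checks that point to $i$. At least $m-d\sqrt n-\Phi(s)$ checks remain.

Each remaining check $a$ points to some variable $i(a)$, and no other remaining check points to $i(a)$. In particular, the variables $i(a)$ are distinct. If $i(a)$ is adjacent to another remaining check $a'$, then $t_s(a')\ge t_s(i(a))=t_s(a)$. Equality would make $a'$ point to $i(a)$, so the inequality is strict.

Sort the remaining checks by increasing $t_s$. Then $i(a)$ is adjacent to no check that precedes $a$. If $2k_0$ checks remained, the first $k_0$ of them and the variables $i(a)$ of the last $k_0$ would contradict (G2). Therefore
\[
\Phi(s)\ge m-d\sqrt n-2k_0\ge(1-\theta/2)n .
\]
Combining this with \eqref{eq:Phi} and \eqref{eq:had} yields
\[
(1-\theta/2)(\Lambda-C)\le(1-\theta)\bigl(\Lambda+\log(5\Gamma^2)\bigr)+Cr .
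\]
Thus $\Lambda\le C(r+\log\Gamma)$, which is false for large $C_1$.
\end{proof}

\subsection{Classical interpolation of arbitrary radius}
For the form \eqref{eq:classical} it is enough to find a kernel vector that equals one at an F-point and vanishes on its interpolatory set. The set $F^*$ below is a stopping set in the sense of coding theory \cite{RU}. Related estimates for kernels of sparse biregular matrices appear in \cite{GMM}.

\begin{lemma}\label{lem:test}
There is $\gamma_1=\gamma_1(d)>0$ such that every set of at least $6k_0$ variables contains a nonempty subset $F^*$ with the following property. For each $i\in F^*$ and each set $S$ of at most $\gamma_1n$ variables outside $F^*$, there is $x\in V$ with
\[
x_i=1,\qquad x_S=0,\qquad\|x\|^2\le C(|S|+1).
\]
\end{lemma}

\begin{proof}
Start with the given set. While some check has between one and five neighbors in the set, delete those neighbors. After $k_0$ steps, at least $k_0$ variables would remain, with no edge to the $k_0$ checks used. This contradicts (G2). So the process stops at a nonempty set $F^*$ in which every check has either no neighbor or at least six.

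Given $i$ and $S$, start with $Z=S\cup\{i\}$ and $T=\emptyset$. While a check outside $T$ has at least two neighbors in $Z$, add it to $T$ and add its neighbors to $Z$. As long as $|T|\le\gamma n$, (G3) gives
\[
(d+\tfrac12)|T|\le|\partial T|\le|Z|\le|S|+1+d|T| .
\]
For small $\gamma_1$ the process therefore stops with $|T|\le2(|S|+1)$ and $|Z|\le C(|S|+1)$. At that point $\partial T\subset Z$, and each check $a\notin T$ has $d_a\ge d+1$ neighbors outside $Z$.

\emph{The checks in $T$.}
The left side of (G3) for a set $T'\subset T$ is $\sum_{j\in\partial T'}(|\partial j\cap T'|-1)$. So, if $T'$ is nonempty, at most $2\xi|T'|<3|T'|$ of its edges end at variables shared within $T'$. Some check of $T'$ therefore shares at most two variables with the others. Hence $T$ can be ordered so that each check shares at most two variables with its predecessors.

Let $x'$ be the $i$th unit vector, and visit the checks of $T$ in this order. Skip those with no neighbor in $F^*$. Each of the others has three neighbors in $F^*\setminus\{i\}$ that no predecessor touches. Give these three a common value that satisfies the check. At most three other neighbors carry nonzero values, so by induction all values lie in $[-1,1]$. In the end $x'$ is supported in $F^*\cap Z$, $x'_i=1$, $(Hx')_T=0$ and $\|x'\|^2\le|Z|$.

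\emph{The checks outside $T$.}
We show that
\begin{equation}\label{eq:robust}
\|w\|\le C\|(H^*w)_{Z^c}\|\qquad\text{for all real $w$ with $w_T=0$}.
\end{equation}
The submatrix of $H$ with rows $T^c$ and columns $Z^c$ then has a right inverse of norm at most $C$. Since $\partial T\subset Z$, there is $x''$ supported outside $Z$ with $Hx''=-Hx'$ and $\|x''\|\le C\|x'\|$. The vector $x=x'+x''$ proves the lemma.

First let $w$ be supported in a set $J\subset T^c$ with $|J|\le\gamma n$. Dropping the variables in $Z$ from the sum that expresses (G3) gives $|\partial J'\setminus Z|\ge\sum_{a\in J'}(d_a-\xi)$ for all $J'\subset J$. By the fractional form of Hall's theorem, there are weights $p_{ja}\ge0$ on the edges between $Z^c$ and $J$ with
\[
\sum_ap_{ja}\le1,\qquad\sum_jp_{ja}=d_a-\xi .
\]
Put $u_j=\sum_ap_{ja}w_a$ for $j\notin Z$, so that $\|u\|^2\le(d+2)\|w\|^2$. The inequality $2|w_aw_{a'}|\le w_a^2/(d-1)+(d-1)w_{a'}^2$ gives
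\[
u_j(H^*w)_j\ge\frac12\sum_{a\in\partial j\cap J}\bigl(p_{ja}-(d-1)(1-p_{ja})\bigr)w_a^2 .
\]
The right side sums over $j\notin Z$ to $\frac12\sum_a(d_a-d\xi)w_a^2\ge\frac14\|w\|^2$. By Cauchy--Schwarz, \eqref{eq:robust} holds for such $w$.

For general $w$, put $f=H^*w$, so that $w=(HH^*)^{-1}Hf$. Given $\eta>0$, (G1) provides a polynomial $q$, depending only on $d$ and $\eta$, with $\|(HH^*)^{-1}H-q(HH^*)H\|\le\eta$. The vector $q(HH^*)Hf_Z$ is supported in a set $J$ of at most $C_\eta|Z|$ checks. Hence
\[
\|w_{J^c}\|\le C\eta\|w\|+C\|f_{Z^c}\| .
\]
If $|J|\le\gamma n$, the first case gives $\|w_J\|\le C\|f_{Z^c}\|+C\|w_{J^c}\|$. The constants $C$ do not depend on $\eta$. Choose $\eta$ small enough to absorb the terms in $\|w\|$, and then $\gamma_1$ small enough that $|J|\le\gamma n$.
\end{proof}

\begin{corollary}\label{cor:classical}
Let $P$ have the form \eqref{eq:classical} with $n_c\le(1-\theta)n$. Suppose that each row of $W$ has norm at most $\Gamma$, where $\Gamma\ge1$, and that $\nnz(W)\le Kn$ with $1\le K\le cn$. Then $\omega(P)\ge c/(\Gamma\sqrt K)$.
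\end{corollary}

\begin{proof}
At least $\theta n/2\ge6k_0$ F-points have at most $2K/\theta$ weights. Apply Lemma~\ref{lem:test} to these points. Take any $i\in F^*$, and let $S$ be the support of row $i$ of $W$. The functional $v\mapsto v_i-\sum_jW_{ij}v_j$ vanishes on $\range(P)$, has norm at most $2\Gamma$, and equals one at $x$. Since $\|x\|^2\le CK$, the bound follows.
\end{proof}

\section{Optimal AMG theory with local interpolation}\label{sec:main}
Consider the matrices
\begin{equation}\label{eq:family}
A=H^*DH\pm\varepsilon I,\qquad0<\varepsilon\le\frac1{8d}.
\end{equation}
Here $D+D^*\succeq2I$, $\|D\|\le2$, and $D_{aa'}=0$ unless the checks $a$ and $a'$ share a variable. Each row and column of $A$ has at most $C$ nonzeros. For $D=I$ the two signs give an SPD and a symmetric indefinite matrix. They are algebraic analogues of a grad--div operator with a small mass term. Adding a skew-symmetric part to $D$ gives nonsymmetric matrices.

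Both $V$ and $V^\perp$ are invariant under $A$. We have $A=\pm\varepsilon I$ on $V$, while $\operatorname{Re}x^*Ax\ge\|x\|^2/(8d)$ on $V^\perp$ by (G1). Thus $c/\varepsilon\le\kappa\le C/\varepsilon$. Also $\operatorname{Re}A_{ii}\ge d-\varepsilon$, so the bounds of Section~\ref{sec:relax} are uniform in $n$ and $\varepsilon$.

\begin{theorem}\label{th:main}
Let $A$ be given by \eqref{eq:family}.
\begin{enumerate}
\item[(i)] With at most $C$ damped Richardson sweeps as relaxation, the optimal transfer operators for $n_c=\delta n\le\theta n$ give $\|E_{TG}\|\le1/2$ and $\mathcal N(E_{TG})\le2$.
\end{enumerate}
Now let $M$ be any relaxation satisfying \eqref{eq:mu}, let $n_c\le(1-\theta)n$, and let $R$ be any restriction.
\begin{enumerate}
\item[(ii)] If $P$ has radius $r$ and $\cond(P)\le\Gamma$, and $\Gamma r(r+\log\Gamma)\le c\log n$, then
\[
\mathcal N(E_{TG})\ge\frac{c\,\kappa}{\mu\,(\Gamma e^{r})^{C}} .
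\]
In the HPD Galerkin case, $1-\rho(E_{TG})\le C\mu(\Gamma e^{r})^{C}/\kappa$.
\item[(iii)] If $P$ is classical, the rows of $W$ have norm at most $\Gamma$ with $\Gamma\ge1$, and $\nnz(W)\le Kn$ with $1\le K\le cn$, then
\[
\mathcal N(E_{TG})\ge\frac{c\,\kappa}{\mu\Gamma\sqrt K}.
\]
In the HPD Galerkin case, $1-\rho(E_{TG})\le C\mu\Gamma^2K/\kappa$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $x\in V^\perp$ we have $\|(I-\tau A)x\|^2\le(1-\tau/(4d)+C\tau^2)\|x\|^2$. Choose $\tau$ small and then $\nu$ large, depending only on $d$, so that $I-M^{-1}A=(I-\tau A)^\nu$ has norm at most $1/2$ on $V^\perp$. The eigenvalues of $I-\tau A$ on $V^\perp$ are $1\mp\tau\varepsilon-\tau\zeta$ with $\operatorname{Re}\zeta\ge1/(4d)$ and $|\zeta|\le C$. For small $\tau$ they are smaller in modulus than the eigenvalue $1\mp\tau\varepsilon$ on $V$.

Hence $P_\sharp$ and $R_\sharp^*$ both span $V$, and $\Pi$ is the orthogonal projector onto $V$. So $E_{TG}$ commutes with $A$ and has norm at most $1/2$. This proves (i).

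Radius $r$ in the graph of $A$ implies radius $2r$ in the graph of $H^*H$. Parts (ii) and (iii) now follow from Lemma~\ref{lem:reduce}, together with Theorem~\ref{th:local} and Corollary~\ref{cor:classical}, respectively.
\end{proof}

We next show that logarithmic radius is always enough. The construction truncates ideal interpolation, as in \cite{BZ}, and then smooths it, as in \cite{VMB}. The C-points come from the restricted invertibility theorem of \cite{SS}, in the following special case. If $Q$ is an orthogonal projector of rank $q$ on $\mathbb R^n$ and $0<t<1$, then there is a set $F$ of at least $\lfloor t^2q\rfloor$ indices such that
\begin{equation}\label{eq:ri}
\|Qu\|^2\ge(1-t)^2\frac qn\|u\|^2\qquad\text{for all $u$ supported in $F$.}
\end{equation}

\begin{theorem}\label{th:upper}
Let $A$ be any real SPD matrix with eigenvalues $\lambda_1\le\dots\le\lambda_n=1$, and let $M=I$. Let $1\le k\le n/2$, $0<\lambda\le\lambda_{k+1}$ and $0<\eta<1$. There is an interpolation $P$ with at most $k+\eta n+1$ columns, radius at most $C\log(2\kappa)$ and $\cond(P)\le C$ such that
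\[
\rho\bigl(E_{TG}(P,P^*)\bigr)\le1-(1-\eta)\lambda .
\]
Here $C$ depends only on $\eta$ and $\lambda$.
\end{theorem}

For comparison, the optimal rate \eqref{eq:opt} with $k$ coarse variables is $1-\lambda_{k+1}$.

\begin{proof}
Let $Q$ project onto the eigenvectors for $\lambda_{k+1},\dots,\lambda_n$. Apply \eqref{eq:ri} with $t=1-\eta/2$, and take $F$ as the set of F-points. There are at most $k+\eta n+1$ C-points. With $\beta=\eta/3$, we have $\|Qu\|\ge\beta\|u\|$ for $u$ supported in $F$. Hence $\lambda\beta^2I\preceq A_{ff}\preceq I$. Define
\[
W=-\sum_{j<\ell}(I-A_{ff})^jA_{fc},\qquad
P_0=\begin{bmatrix}W\\I\end{bmatrix},\qquad P=(I-A/2)^\nu P_0 .
\]
Choose $\ell\le C\log(2\kappa)$ so that $(1-\lambda\beta^2)^\ell\le\min\{\sqrt{\lambda_1},\lambda\beta/2\}$.

Let $z\perp\range(P_0)$. Write $z_f=A_{ff}u_f$, and extend $u_f$ by zero to a vector $u$. Then $z_c=-W^*z_f=A_{cf}(I-(I-A_{ff})^\ell)u_f$. So $z=Au-g$ with $\|g\|\le(1-\lambda\beta^2)^\ell\|u\|$. It follows that $\|A^{-1/2}z\|\le2\|u\|$ and $\|Qz\|\ge\lambda\beta\|u\|/2$. Therefore
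\begin{equation}\label{eq:P0}
z^*A^{-1}z\le C_0\|Qz\|^2,\qquad C_0=16/(\lambda\beta)^2 .
\end{equation}

Every $z'\perp\range(P)$ has the form $(I-A/2)^{-\nu}z$ with $z\perp\range(P_0)$. Put $\lambda'=(1-\eta)\lambda$ and $\psi(t)=(1-t/2)^{-2\nu}$. Let $z_j$ be the coordinates of $z$ in an orthonormal eigenbasis of $A$. Separating the terms with $\lambda_j\le\lambda'$ from those with $j>k$, and dropping the other terms, which are nonpositive, gives
\begin{align*}
\lambda'z'^*A^{-1}z'-z'^*z'
&=\sum_j\psi(\lambda_j)\Bigl(\frac{\lambda'}{\lambda_j}-1\Bigr)|z_j|^2\\
&\le\psi(\lambda')\,z^*A^{-1}z-\eta\psi(\lambda)\|Qz\|^2 .
\end{align*}
Choose $\nu=\nu(\eta,\lambda)$ so that $\eta\psi(\lambda)\ge C_0\psi(\lambda')$. By \eqref{eq:P0} the right side is then nonpositive. Thus $\lambda'\le z'^*z'/(z'^*A^{-1}z')\le1$, and \eqref{eq:rayleigh} gives the rate. The radius of $P$ is at most $\ell+\nu$, and $\cond(P)\le2^\nu(1+1/(\lambda\beta^2))$.
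\end{proof}

\begin{remark}[Nonsymmetric and indefinite matrices]
Let $A$ be real and nonsingular with $\|A\|=1$. Take $M^{-1}=A^*$, the simultaneous counterpart of Kaczmarz relaxation, and $R=(AP)^*$. Then \eqref{eq:E} is the Galerkin operator for $A^*A$ with Richardson relaxation, and the optimal rates \eqref{eq:opt} of the two problems agree. So Theorem~\ref{th:upper} holds for this relaxation and restriction, with $\lambda_j$ the eigenvalues of $A^*A$.
\end{remark}

\begin{corollary}[Worst-case radius and sparsity]\label{cor:main}
Fix $\mu$, $\Gamma\ge1$ and $B\ge1$. Consider a two-grid method for \eqref{eq:family} with $\|M^{-1}\|\le\mu$ and $n_c\le(1-\theta)n$. Suppose that $\mathcal N(E_{TG})\le B$, or that we are in the HPD Galerkin case and $\rho(E_{TG})\le1-1/B$. There is $c'>0$, depending only on $d,\theta,\mu,\Gamma,B$, such that:
\begin{enumerate}
\item[(i)] if $\cond(P)\le\Gamma$, then the radius of $P$ is at least $c'\min\{\log\kappa,\sqrt{\log n}\}$;
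\item[(ii)] if $P$ is classical and the rows of $W$ have norm at most $\Gamma$, then $n+\nnz(W)\ge c'n\min\{\kappa,n\}$.
\end{enumerate}
For $A=H^*H+\varepsilon I$ and sufficiently large fixed $\mu,\Gamma,B$, the least possible radius in (i) is $\Theta(\log\kappa)$ whenever $\log n\ge(\log\kappa)^2$.
\end{corollary}

\begin{proof}
If the restriction on $r$ in Theorem~\ref{th:main}(ii) fails, then $r\ge c'\sqrt{\log n}$. If it holds, the theorem gives $r\ge c'\log\kappa$, since $r\ge1$. Part (ii) follows in the same way from Theorem~\ref{th:main}(iii), with $K=1+\nnz(W)/n$. For the last statement, apply Theorem~\ref{th:upper} to $A/\|A\|$ with $k=\delta n$ and $\eta=\theta/2$. By (G1), $\lambda_{k+1}\ge c$.
\end{proof}

\begin{remark}
By (ii), classical interpolation with bounded rows needs order $n^2$ weights already when $\kappa$ is of order $n$. A power of $\kappa$ is also sufficient in the SPD case. By \eqref{eq:P0}, the classical operator $P_0$ gives a uniform rate, and it has at most $n\kappa^{C}$ nonzeros.
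\end{remark}

\begin{remark}
The lower bounds use only that $\|Av\|\le\varepsilon\|v\|$ on $V$. With $1/\varepsilon$ in place of $\kappa$, they persist when $\pm\varepsilon I$ is replaced by any perturbation that has norm at most $\varepsilon$, has the sparsity of $H^*H$, and leaves $A$ nonsingular. They are statements about coarse spaces and not about all solvers. For example, the spectrum of $H^*H+\varepsilon I$ is favorable for conjugate gradients.
\end{remark}

\section{Examples on grids}\label{sec:examples}
The graph $G$ is an expander. The following two analytical examples show what changes on a grid.

\subsection{Two grids with a fixed coarsening ratio}
Let $A$, $M$, $k$ and $\lambda$ be as in Theorem~\ref{th:upper}. Suppose that removing $\eta n$ unknowns leaves components of size at most $s$. This holds for a fixed stencil on a grid, with $s$ independent of $n$. Take the removed unknowns as C-points. As in component mode synthesis \cite{CB}, let the coarse space consist of the range of ideal interpolation, $W=-A_{ff}^{-1}A_{fc}$, and the eigenvectors of the blocks of $A_{ff}$ with eigenvalues below $\lambda$. By interlacing there are at most $k$ of the latter.

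A vector $e\in\ker\Pi$ vanishes at the C-points and combines the remaining eigenvectors of $A_{ff}$. So $\|Ae\|^2\ge\lambda\,e^*Ae$, and \eqref{eq:rayleigh} gives $\rho(E_{TG})\le1-\lambda$. Orthogonalizing the ideal columns against the chosen eigenvectors gives a basis of radius at most $s$ and condition number at most $1+1/\lambda$. At a fixed coarsening ratio, the obstruction of Theorem~\ref{th:main} therefore does not occur on grids for this relaxation.

\subsection{A classical hierarchy in three dimensions}
The obstruction returns when coarsening is repeated. By the Kolmogorov--Barzdin theorem (see \cite{GG}), the nodes of $G$ can be placed in a cubic grid of side $N=\lceil C\sqrt n\rceil$, and its edges routed along grid paths, so that at most $C$ paths visit any grid point.

For each variable $i$, put one unknown, a \emph{copy} of $i$, at every grid point on the paths of its edges. Define an SPD matrix $\widehat A$ by the quadratic form that adds three kinds of terms:
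\begin{itemize}
\item the squared differences of neighboring copies of the same variable;
\item for each check, the square of the sum of the copies of its variables at its grid point;
\item $\varepsilon$ times the squared norm of the vector.
\end{itemize}
This matrix has a seven-point block stencil with at most $C$ unknowns per point. Copying maps $V$ onto a subspace $\widehat V$ on which $\widehat A=\varepsilon I$.

\begin{proposition}\label{prop:3d}
Let $P=P_1\cdots P_\ell$ be a product of classical interpolations for $\widehat A$ with at most $n/2$ columns. Suppose that all rows of the factors have norm at most $\Gamma$, and that the factors have at most $cN^4$ weights in total. Then $\omega(P)\ge c/(\Gamma N^{5/2})$ with respect to $\widehat V$.
\end{proposition}

\begin{proof}
At least $n/2$ variables have no copy on the last level. For each of them, take a copy that survives longest, and consider the row that interpolates it when it becomes an F-point. For small $c$, at least $n/4\ge6k_0$ of these rows have at most $\gamma_1n$ weights. Apply Lemma~\ref{lem:test} to the corresponding variables, and choose $i\in F^*$ whose copy survives longest.

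The points from which this copy is interpolated survive longer still. They are therefore copies of a set $S$ of variables outside $F^*$. Let $\hat x\in\widehat V$ be the copied version of the vector in the lemma. Then $\|\hat x\|^2\le CN^3\|x\|^2\le CN^5$. The interpolation relation of the chosen row holds on $\range(P)$, because classical interpolation preserves values at C-points. At $\hat x$ it fails by one. Conclude as in Corollary~\ref{cor:classical}.
\end{proof}

A relaxation on any level above the last acts on the fine grid as $e\mapsto e-B_j\widehat Ae$. Suppose that $\Gamma$ and all $\|B_j\|$ are at most $N^p$ for a fixed $p$, and take $\varepsilon=N^{-2p-6}$. By Remark~\ref{rem:cycles}, a convergent cycle on such a hierarchy has a relative residual sum of at least $cN^{7/2}$ for some initial error, however the last level is solved. Under these polynomial bounds, a uniformly convergent classical hierarchy that coarsens to $n/2$ unknowns must therefore store at least $cN^4$ weights. This is the order of storage of nested dissection on a grid with $N^3$ points.

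\section{Conclusion}\label{sec:conc}
We have shown that the optimal AMG rate cannot in general be approached by well-conditioned interpolation of bounded radius. With bounded relaxation, the optimal theory can predict fast convergence under aggressive coarsening while every such interpolation fails even under very mild coarsening. For SPD problems with Richardson relaxation, the worst-case radius needed is of order $\log\kappa$ once $\log n\ge(\log\kappa)^2$. A gap between an observed rate and the rate \eqref{eq:opt} may therefore be a property of the matrix and not a defect of the setup algorithm.

Several cases remain open. Our lower bounds do not cover badly conditioned bases, or relaxations whose norm grows like $\kappa$. We do not know whether $\sqrt{\log n}$ in Corollary~\ref{cor:main} can be replaced by $\log n$. We also have no bound for sparse interpolation that is neither local nor classical. That case asks for the outer dimension of $V$ in the sense of \cite{PP}, a quantity closely tied to matrix rigidity \cite{DGW}.

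\end{document}
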